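# Belief Propagation for the Maximum-Weight Independent Set Problem with Unequal Link Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-product belief propagation for the maximum-weight independent set problem (BP-MWIS) is weaker than the LP relaxation of the problem. Cornelissen and Manthey (*Theoret. Comput. Sci.*, 2018) proved that the only connected graphs on which it finds every unique optimum are the bipartite graphs with at most one cycle. Their result assumes that all messages travel equally fast. We ask how much of the failure is due to this assumption. We keep the update rule and the initialization, and change only the times at which messages arrive.

Let a message take $L+c_{uv}$ steps from $u$ to $v$ and $L-c_{uv}$ steps back. For every graph we give numbers $c_{uv}$, independent of the weights, with two properties. First, if the LP optimum is unique and integral, then the estimates converge to it, provided that $L$ is large enough in terms of the instance. Second, suppose that these latencies are used only in a start-up phase, after which the algorithm runs synchronously. Then $L$ and the length of the phase can be chosen independently of the weights so that all later estimates form an optimal LP solution, with ties read as $1/2$. Our explicit numbers are exponentially large. Random numbers of polynomial size work for any fixed weights with high probability.

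We deduce that some weight-independent schedule finds every unique optimum if and only if the graph is bipartite. On chordal bipartite graphs with $n$ nodes and $m$ edges, a fixed order of $4nm$ message updates suffices, without any delays.

## 1 Introduction

Belief propagation (BP) is a heuristic in which the nodes of a graph repeatedly exchange messages in order to find an optimal assignment. For several combinatorial problems its max-product variant is as strong as linear programming. It solves weighted $b$-matching whenever the LP relaxation has no fractional optimum [2], and minimum-cost flow whenever the optimum is unique [5].

The maximum-weight independent set (MWIS) problem is the standard example in which this fails. Sanghavi et al. [12] showed that max-product for this problem, which we call BP-MWIS, finds the optimum only if the LP relaxation is tight, and that tightness is not enough. Cornelissen and Manthey [4] determined the connected graphs on which BP-MWIS succeeds for all weights with a unique optimum. These are the trees and the graphs with a single cycle, of even length.

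Both results concern the synchronous algorithm. In this paper we ask for which graphs the messages can be *timed* so that BP-MWIS succeeds for all weights. For matchings the order of the updates does not affect convergence [2]. For independent sets it turns out that timing accounts for the whole gap between BP and the LP.

We give the two directions of each edge the latencies $L+c_{uv}$ and $L-c_{uv}$, and call $c$ a *skew*. Our results need the skew to satisfy a uniqueness condition. An explicit skew of exponential size satisfies it for all weights. A random skew of polynomial size satisfies it for any fixed weights with high probability (Lemma 3.1). For such skews we show the following, on every graph.

- If the algorithm becomes synchronous after a suitable start-up phase, then all later estimates form an optimal LP solution. The length of the phase is polynomial in the size of the graph and the magnitude of the skew, and does not depend on the weights (Theorem 3.4).
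- If the latencies never change and $L$ is large enough in terms of the instance, then the estimates converge to the MWIS whenever the LP optimum is unique and integral (Theorem 3.5). In units of $L$, the latencies are $1\pm c_{uv}/L$. Thus an arbitrarily small asymmetry removes the counterexamples of [4, 12] on bipartite graphs.

We then answer the question. *Some* schedule succeeds for all weights with a unique optimum exactly on the bipartite graphs (Theorem 4.1). *Every* schedule does so exactly on the graphs of Cornelissen and Manthey (Theorem 4.2). On chordal bipartite graphs a schedule without delays suffices (Theorem 4.3).

Earlier message-passing algorithms that reach the LP optimum change the updates. They use a barrier function [12], reweighting [8], or, in the unweighted case, annealing [10]. The closest work is that of Tarlow et al. [14] on binary submodular energies, which include the bipartite MWIS problem. They send messages along augmenting paths, damp them according to the bottleneck capacities, and finish with a synchronous phase. Their schedule and their damping are computed from the weights and the current messages. The schedule of Theorem 3.4 is fixed before the weights are known, uses no damping, and also covers non-bipartite graphs.

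Our proofs read the skew as the cost vector of a transportation problem. This was suggested by the analysis of BP for minimum-cost flow by Gamarnik et al. [5], whose iteration bound depends only on the graph and the costs. We take from them the splitting of long walks into cycles and the use of random costs. The bipartite double cover was used in a similar way by Bayati et al. [2]. The growing region of correct messages in Theorem 3.5 resembles the decoding wave of spatially coupled codes [9], with time in the place of space.

Section 2 defines schedules and develops our main tool. Section 3 analyzes skewed latencies, and Section 4 contains the results on graph classes.

Throughout, $G=(V,E)$ is a connected graph with $n$ nodes, $m\ge1$ edges and positive real node weights $w$. We write $N(u)$ for the set of neighbors of $u$. Every edge $\{u,v\}$ gives two *arcs*, $(u,v)$ and $(v,u)$. A walk $(v_0,\dots,v_\ell)$ is *non-backtracking* if $v_{k+1}\ne v_{k-1}$ for all $0<k<\ell$.

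### 1.1 Maximum-Weight Independent Set Problem

An MWIS is a heaviest set of pairwise non-adjacent nodes. The relaxation LP-MWIS is

$$\max \sum_{u\in V}w(u)x_u\quad\text{s.t.}\quad x_u+x_v\le1\ \ (\{u,v\}\in E),\qquad 0\le x_u\le 1\ \ (u\in V).$$

Let $V_1$ be the set of nodes that have value $1$ in every optimal solution. Define $V_0$ likewise, and let $V_?$ contain the remaining nodes. The *LP assignment* gives these nodes the values $1$, $0$ and ‘?’, respectively. We will see that reading ‘?’ as $1/2$ yields an optimal solution. All neighbors of a node of $V_1$ lie in $V_0$.

We call $w$ *tight* if $V_?=\emptyset$, that is, if the LP optimum is unique and integral. In this case $V_1$ is the unique MWIS. On a bipartite graph the LP has integral vertices, so $w$ is tight whenever the MWIS is unique.

## 2 Belief Propagation

### 2.1 Schedules

We use the model of asynchronous computation of Bertsekas and Tsitsiklis [3], with messages arriving in the order in which they are sent. A *schedule* assigns to each arc a non-decreasing function $\sigma_{uv}\colon\{1,2,\dots\}\to\mathbb Z$ with $\sigma_{uv}(t)<t$ and $\sigma_{uv}(t)\to\infty$. At time $t$, node $v$ *holds* the message that $u$ sent to it at time $\sigma_{uv}(t)$.

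We write BP-MWIS in the logarithmic form of [12]. The messages are $\gamma_{uv}(t)=0$ for $t\le0$. For $t\ge1$, the messages and beliefs are

$$\gamma_{uv}(t)=\max\Big\{0,\ w(u)-\sum_{z\in N(u)\setminus\{v\}}\gamma_{zu}(\sigma_{zu}(t))\Big\},\qquad b_u(t)=w(u)-\sum_{z\in N(u)}\gamma_{zu}(\sigma_{zu}(t)).$$

The messages in the first sum are the *inputs* of $\gamma_{uv}(t)$. The *estimate* of $u$ is $1$, $0$ or ‘?’ according to whether $b_u(t)$ is positive, negative or zero. As in [4], convergence means that the estimates are eventually constant.

A schedule is *correct* for $G$ if BP-MWIS converges to the MWIS for all weights for which the MWIS is unique. The *synchronous* schedule is $\sigma_{uv}(t)=t-1$.

**Theorem 2.1** (Cornelissen and Manthey [4]). *The synchronous schedule is correct for $G$ if and only if $G$ is bipartite and has at most one cycle.*

### 2.2 Safe Messages

We will compare messages with dual solutions. We use the theorem of Goldman and Tucker [6]: a linear program with an optimum has optimal primal and dual solutions such that, for each inequality, exactly one of the slack and the multiplier is positive.

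For a vector $g$ indexed by the arcs, let $\bar g_{uv}=g_{vu}$. We call $g$ *symmetric* if $\bar g=g$.

**Lemma 2.2.** *There is a function $d\colon V\to\mathbb R_{\ge0}$ with the following properties.*

*(a) $w-d$ is positive on $V_1$, negative on $V_0$ and zero on $V_?$.*

*(b) The polytope*
$$P=\Big\{g\ge0\ \Big|\ \sum_{v\in N(u)}g_{uv}=\sum_{v\in N(u)}g_{vu}=d(u)\text{ for all }u\in V\Big\}$$
*contains a symmetric vector.*

*(c) If $g\in P$, $g_{uv}>0$ and one of $u,v$ lies in $V_0$, then the other lies in $V_1$.*

*Proof.* Take a strictly complementary pair for LP-MWIS, with primal solution $x$ and edge multipliers $f$. Let $d(u)$ be the sum of $f$ over the edges at $u$. Then $w(u)-d(u)$ is the multiplier of $x_u\le1$ minus the multiplier of $x_u\ge0$. An inequality with a positive multiplier holds with equality in every optimal solution. Hence $V_1=\{u\mid x_u=1\}$ and $V_0=\{u\mid x_u=0\}$, and (a) follows. Putting $f$ on both arcs of each edge proves (b).

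For every $g\in P$ we have
$$\sum_{(u,v)}g_{uv}(1-x_u-x_v)=\sum_u d(u)(1-2x_u).$$
The left side vanishes for $g=f$, hence for all $g\in P$. So $g_{uv}>0$ implies $x_u+x_v=1$, which proves (c). □

Replacing the fractional entries of $x$ by $1/2$ preserves feasibility and all equalities. So the LP assignment is indeed an optimal solution.

We fix one such $d$ for each $w$. Note that $g\in P$ implies $\bar g\in P$. For $g\in P$, we call the message $\gamma_{uv}(t)$

- *$g$-high* if $v\notin V_0$ and $\gamma_{uv}(t)>g_{uv}$,
- *$g$-low* if $v\notin V_1$ and $\gamma_{uv}(t)<g_{uv}$,
- *$g$-safe* otherwise.

A message sent at a time $t\le0$ is never high. A $g$-low message lies on an arc with $g_{uv}>0$.

**Lemma 2.3.** *For every schedule, every $g\in P$ and every $t\ge1$, the following holds.*

*(a) If $\gamma_{uv}(t)$ is $g$-high, then it has a $\bar g$-low input. If it is $g$-low, then it has a $\bar g$-high input.*

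*(b) If $v$ holds only $g$-safe messages at time $t$, then its estimate equals its LP assignment.*

*Proof.* Let $\gamma_z$ denote the input received from $z$. Since $\sum_{z\in N(u)\setminus\{v\}}\bar g_{zu}=d(u)-g_{uv}$, we have

$$w(u)-\sum_{z\ne v}\gamma_z-g_{uv}=\big(w(u)-d(u)\big)+\sum_{z\ne v}(\bar g_{zu}-\gamma_z).\tag{1}$$

Suppose that the message is $g$-high. Then the left side of (1) is positive. As $v\notin V_0$, we have $u\notin V_1$ and $w(u)\le d(u)$. So $\gamma_z<\bar g_{zu}$ for some $z\ne v$, and this input is $\bar g$-low.

Suppose that the message is $g$-low. Then the left side is negative. As $g_{uv}>0$ and $v\notin V_1$, Lemma 2.2 gives $u\notin V_0$ and $w(u)\ge d(u)$. So some input is $\bar g$-high.

For (b), write $b_v(t)=w(v)-d(v)+\sum_u\big(g_{uv}-\gamma_{uv}(\sigma_{uv}(t))\big)$. The sum is non-negative if $v\notin V_0$ and non-positive if $v\notin V_1$. The claim follows from Lemma 2.2(a). □

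## 3 Convergence of BP-MWIS with Skewed Latencies

A *skew* is a vector $c$ indexed by the arcs with $c_{vu}=-c_{uv}$. Unless we say otherwise, its entries are integers of absolute value at most $C$, where $C\ge1$ is an integer. For an integer $L>C$, the *skewed schedule* is
$$\sigma_{uv}(t)=t-L-c_{uv}.$$
A skew *isolates* $w$ if $c\cdot g=\sum_{(u,v)}c_{uv}g_{uv}$ has a unique minimizer $g$ over $P$. In that case $\bar g$ is the unique maximizer.

The idea of the analysis is as follows. For $c=0$ we obtain the synchronous algorithm, slowed down by a factor of $L$. By Lemma 2.3, an unsafe message can be traced back along a walk on which every second arc lies in the support of $g$, or every second arc lies in the support of $\bar g$. If $g$ is the unique minimizer, then all long walks of the first type gain time, and all long walks of the second type lose time. So the errors drift in a known direction, and they leave behind times at which every message is safe.

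### 3.1 Isolating Skews

We orient each edge arbitrarily, so that a skew is given by one number $c_e$ per edge. Part (b) of the next lemma is an isolation lemma in the sense of [5, 11]. Those versions need independent costs, whereas opposite arcs here have opposite costs. We adapt the injection argument of Ta-Shma [13].

**Lemma 3.1.** *(a) The skew with the values $1,3,\dots,3^{m-1}$ isolates every $w$.*

*(b) Fix $w$, and draw the $c_e$ independently and uniformly from $\{-C,\dots,C\}$. Then $c$ isolates $w$ with probability at least $1-2nm/C$.*

*Proof.* We first show that a real skew with two minimizers satisfies

$$\sum_e\kappa_ec_e=0\quad\text{for some non-zero }\kappa\in\{-2,\dots,2\}^E.\tag{2}$$

Consider the bipartite graph with two copies $u',u''$ of each node and an edge $\{u',v''\}$ for each arc $(u,v)$. In this graph, the support of the difference of the two minimizers has no node of degree one. So it contains a cycle. The average of the two minimizers is positive on this cycle. It stays in $P$ if we alternately add and subtract a small amount along the cycle, with either sign. Hence the alternating sum of $c$ along the cycle is zero.

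The cycle projects to a closed non-backtracking walk in $G$ that uses each node and each edge at most twice. Since $c_{vu}=-c_{uv}$, the alternating sum equals $\pm\sum_e\kappa_ec_e$, where $\kappa_e$ is the net number of traversals of $e$. Suppose that $\kappa=0$. Then each edge of the walk is traversed once in each direction. So the number of these edges at a node equals the number of visits to it, which is at most two. As the walk does not backtrack, its edges form a cycle, and the walk cannot reverse its direction on this cycle. This contradicts $\kappa=0$ and proves (2).

Part (a) follows, because $2(1+3+\dots+3^{j-1})<3^j$.

For (b), call $g\in P$ *exposed* if it is the unique minimizer of some real skew $c'$. We claim that $g$ is then the unique minimizer of an integer skew $c^g$ with entries of absolute value at most $2n$.

By strict complementarity there are $\alpha,\beta\in\mathbb R^V$ such that $r_{uv}=c'_{uv}-\alpha_u-\beta_v$ is zero if $g_{uv}>0$ and positive otherwise. In particular, $g$ is the only element of $P$ whose support is contained in that of $g$. Put $s=-(\alpha+\beta)$. Then $s_u+s_v=r_{uv}+r_{vu}$. This is zero if $g_{uv}$ and $g_{vu}$ are both positive, and positive otherwise.

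Replace each non-zero $s_u$ by its sign times the rank of $|s_u|$ among the distinct non-zero absolute values. This preserves the sign of every sum $s_u+s_v$, and makes $s$ integral with $|s_u|\le n$. Define
$$c^g_{uv}=(s_u+s_v)\big(\mathbf 1[g_{vu}>0]-\mathbf 1[g_{uv}>0]\big).$$
Then $c^g_{uv}+s_u+s_v$ is zero if $g_{uv}>0$ and positive otherwise. Since $\sum_{(u,v)}(s_u+s_v)h_{uv}$ is constant over $h\in P$, the claim follows. We fix one $c^g$ for each exposed $g$.

We may assume $C\ge2n$. Let $c$ be any integer skew with entries of absolute value at most $C-2n$. Choose a real skew that satisfies no relation (2) and is so close to $c$ that its minimizer $g$ also minimizes $c$. This is possible because $P$ has finitely many vertices. Then $g$ is the unique minimizer of $c+c^g$. Thus $c+c^g$ isolates $w$, and it determines $g$ and hence $c$. So at least $(2C+1-4n)^m$ of the $(2C+1)^m$ skews isolate $w$. This fraction is at least $1-2nm/C$. □

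### 3.2 Drift of Unsafe Messages

For a walk $Q$, let $c(Q)$ be the sum of $c$ over its arcs. We call $Q=(v_0,\dots,v_\ell)$ *$g$-alternating* if $g_{v_kv_{k+1}}>0$ for all even $k$, or for all odd $k$. Put
$$D(\ell)=\lfloor \ell/(2n)\rfloor-2nC.$$

**Lemma 3.2.** *Let $c$ isolate $w$, with minimizer $g$, and let $Q$ be a non-backtracking walk with $\ell$ arcs. If $Q$ is $g$-alternating, then $c(Q)\le-D(\ell)$. If $Q$ is $\bar g$-alternating, then $c(Q)\ge D(\ell)$.*

*Proof.* The second statement is the first one applied to $-c$. So let $Q$ be $g$-alternating. Mark every second arc, in such a way that $g$ is positive on all marked arcs.

Let $Z$ be a closed subwalk of positive even length. Define a vector $h$ by subtracting $1$ on each marked arc of $Z$ and adding $1$ on the reverse of each unmarked arc. At every node, the changes on the outgoing arcs cancel, and so do those on the incoming arcs. Hence $g+\theta h\in P$ for small $\theta>0$. Since $c\cdot h=-c(Z)$, we obtain $c(Z)\le0$, and $c(Z)\le-1$ if $h\ne0$. This argument also applies to walks that backtrack.

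Split $Q$ into $\lfloor\ell/(2n)\rfloor$ blocks of $2n$ arcs and a remainder. In each block, some node occurs at two positions of the same parity. Let $Z$ be a shortest closed subwalk of positive even length in the block.

We claim that $h\ne0$ for this $Z$. Otherwise $Z$ contains opposite arcs $(v_k,v_{k+1})$ and $(v_{k'},v_{k'+1})$, where $k<k'$ have different parity. The subwalk from $v_{k+1}$ to $v_{k'}$ is closed, of even length, and shorter than $Z$. So $k'=k+1$, and $Q$ backtracks. This contradiction shows that $c(Z)\le-1$.

Delete this subwalk from each block. Then keep deleting closed subwalks of positive even length until none is left. Marked and unmarked arcs continue to alternate, so each of these further subwalks has $c(Z)\le0$. Fewer than $2n$ arcs remain, and they contribute at most $2nC$. □

**Lemma 3.3.** *Let $c$ isolate $w$, with minimizer $g$. Let $\ell\ge2$ be even, let $s$ be an integer with $L+s\ge\ell C$, and suppose that the skewed schedule is used up to time $t=\ell L+s$.*

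*(a) If some message sent at time $t$ is $g$-high, then some message sent at a time in $[s-\ell C,\ s-D(\ell)]$ is $g$-high.*

*(b) If some message sent at time $t$ is $g$-low, then some message sent at a time in $[s+D(\ell),\ s+\ell C]$ is $g$-low. The same holds with $\bar g$-high in place of $g$-low.*

*If the given message is high and is sent into $V_1$, then the message obtained is also sent into $V_1$.*

*Proof.* Write the given message as $\gamma_{v_\ell v_{\ell+1}}(t_\ell)$ with $t_\ell=t$. By Lemma 2.3(a) we choose successive inputs $\gamma_{v_kv_{k+1}}(t_k)$ for $k=\ell-1,\dots,0$, such that high and low messages alternate. Here $t_k=t_{k+1}-L-c_{v_kv_{k+1}}$. The lemma applies at each step, since $t_k\ge L+s-(\ell-1)C\ge1$ for $k\ge1$.

The walk $Q=(v_0,\dots,v_\ell)$ is non-backtracking, and $t_0=s-c(Q)$. As $\ell$ is even, the message with index $0$ is of the same kind as the given one. In case (a) the low messages are $\bar g$-low, so $Q$ is $\bar g$-alternating. In case (b) they are $g$-low, so $Q$ is $g$-alternating. Lemma 3.2 and $|c(Q)|\le\ell C$ give the stated intervals.

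Finally, a high message into $V_1$ comes from $V_0$, and a low message into $V_0$ comes from $V_1$ by Lemma 2.2(c). This proves the last statement. □

### 3.3 Latencies During a Start-Up Phase

**Theorem 3.4.** *Let $c$ be a skew, and put*
$$K=2n(2nC+1),\qquad L=(K+1)C,\qquad T=KL=O(n^4C^3).$$
*Run BP-MWIS with the skewed schedule for $t\le T$ and with the synchronous schedule for $t>T$. For all weights $w$ that $c$ isolates, the estimates equal the LP assignment at every time $t>T$.*

*Proof.* Let $g$ be the minimizer. We show that every message sent at time $T$ is $g$-safe. We apply Lemma 3.3 with $\ell=K$ and $s=0$, noting that $D(K)=1$.

A $g$-high message at time $T$ would give a $g$-high message at a negative time, which is impossible. A $g$-low message at time $T$ would give a $g$-low message at a time in $[1,KC]$. The inputs of the latter were sent no later than time $KC-L+C=0$. So none of them is high, contrary to Lemma 2.3(a).

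After time $T$, all inputs come from the preceding step. By Lemma 2.3(a) and induction, the messages sent at time $T+j$ are all $g$-safe if $j$ is even, and all $\bar g$-safe if $j$ is odd. Lemma 2.3(b) completes the proof. □

With the skew of Lemma 3.1(a), a single schedule solves LP-MWIS on $G$ for all weights. With a random skew and $C=\lceil2nm/\eta\rceil$, where $0<\eta<1$, any fixed instance is solved with probability at least $1-\eta$ after $O(n^7m^3/\eta^3)$ steps.

### 3.4 Constant Latencies

We now keep the skewed schedule forever. Assume that $V_0\cup V_1\neq\emptyset$, and put
$$\varepsilon=\min_{u\in V_0\cup V_1}|w(u)-d(u)|>0,\qquad R=\Big\lceil\max_u d(u)/\varepsilon\Big\rceil.$$

**Theorem 3.5.** *Let $c$ isolate $w$. There is a number $L_0=O\big(n(n+R)C^2\big)$ such that, under the skewed schedule with any $L\ge L_0$, the estimate of every node in $V_0\cup V_1$ converges to its LP assignment. In particular, if $w$ is tight, then BP-MWIS converges to the MWIS.*

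*Proof.* Let $g$ be the minimizer. Put
$$\ell=2n(2nC+2RC+1),\qquad D=D(\ell)=2RC+1,\qquad M=\ell+2R,\qquad L_0=5MC.$$
For $h\in P$, call a time *$h$-clean* if no message sent into $V_1$ at that time is $h$-high. Call it *clean* if it is $h$-clean for all $h\in P$. All times $t\le0$ are clean. Intervals below consist of integers, and $j+[a,b]$ means $[j+a,j+b]$.

*Claim. If $[a,b]$ is clean, $a\ge-2MC$ and $b-a\ge2MC$, then $ML+[a-1,b+1]$ is clean.*

We first use the drift. Every $s\ge a-D$ satisfies $L+s\ge3MC-D\ge\ell C$. By Lemma 3.3,

$$\ell L+[a+\ell C,\ b+D]\ \text{ is $g$-clean},\qquad \ell L+[a-D,\ b-\ell C]\ \text{ is $\bar g$-clean}.\tag{3}$$

Both intervals consist of positive times.

Next we use the slack $\varepsilon$. Let $[p,q]$ be $h$-clean with $p\ge1$, and let $h'\in P$ satisfy $\|h'-h\|_\infty\le\varepsilon$. We show that $2L+[p+2C,q-2C]$ is $h'$-clean. Suppose that $\gamma_{uv}(t)$ is $h'$-high, where $v\in V_1$ and $t$ lies in this interval. Then $u\in V_0$, and (1) gives
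$$\sum_{z\ne v}(\bar h_{zu}-\gamma_z)=\gamma_{uv}(t)-h_{uv}+d(u)-w(u)>h'_{uv}-h_{uv}+\varepsilon\ge0.$$
So some input is $\bar h$-low. It was sent at a positive time, and its sender lies in $V_1$ by Lemma 2.2(c). By Lemma 2.3(a) it has an $h$-high input. That input was sent into $V_1$ at a time within $2C$ of $t-2L$, hence in $[p,q]$. This is a contradiction.

Any two points of $P$ differ by at most $R\varepsilon$ in each coordinate. Applying the last step $R$ times, along the segment from $h$ to an arbitrary point of $P$, shows that $2RL+[p+2RC,q-2RC]$ is clean. For the two intervals in (3), we find that
$$ML+[a+MC,\ b+1]\qquad\text{and}\qquad ML+[a-1,\ b-MC]$$
are clean. They overlap because $b-a\ge2MC$. This proves the claim.

Starting from $[-2MC,0]$, we conclude that $iML+[-2MC-i,\ i]$ is clean for every $i\ge0$. These intervals cover all sufficiently large times. So eventually all messages into $V_1$ are $g$-safe. A $\bar g$-low message into $V_0$ comes from $V_1$ and has a $g$-high input. Hence eventually all messages into $V_0$ are $\bar g$-safe. The theorem follows from Lemma 2.3(b). □

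## 4 Graphs with Correct Schedules

### 4.1 Graphs for Which Some Schedule Is Correct

**Theorem 4.1.** *There is a correct schedule for $G$ if and only if $G$ is bipartite.*

*Proof.* On a bipartite graph, weights with a unique MWIS are tight. So the schedule given by Theorem 3.4 and Lemma 3.1(a) is correct.

Otherwise, let $v_0,\dots,v_{2k}$ be a shortest odd cycle. It has no chords. Give the nodes outside the cycle distinct powers of two as integer weights, and let $\Lambda$ be their total weight. Put $H=(k+1)(2\Lambda+1)$. Give $v_i$ weight $H$ if $i$ is even, and weight $H+\Lambda+1$ if $i$ is odd.

The set $\{v_1,v_3,\dots,v_{2k-1}\}$ outweighs every other independent subset of the cycle by more than $\Lambda$. So every MWIS meets the cycle in this set. The MWIS is unique, since the remaining weights have distinct subset sums.

Suppose that BP-MWIS converges to it under some schedule. All messages are bounded integers, so eventually the beliefs of $v_0$ and $v_{2k}$ are at most $-1$. We have
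$$\gamma_{uv}(t)=\max\{0,\ b_u(t)+\gamma_{vu}(\sigma_{vu}(t))\}.$$
Let $\mu$ be the larger of the upper limits of the two messages on the edge $\{v_0,v_{2k}\}$. Then $\mu\le\max\{0,\mu-1\}$, so $\mu=0$.

Let $y_i$ be the upper limit of the message from $v_{2i-1}$ to $v_{2i}$, where $v_{-1}=v_{2k}$. Then $y_0=0$. The messages that a cycle node holds from outside the cycle sum to at most $\Lambda$. So for $i<k$, the message from $v_{2i}$ to $v_{2i+1}$ has lower limit at least $H-\Lambda-y_i$. This gives $y_{i+1}\le y_i+2\Lambda+1$. Therefore
$$\liminf_{t\to\infty} b_{v_{2k}}(t)\ge H-\Lambda-k(2\Lambda+1)>0,$$
a contradiction. □

### 4.2 Graphs for Which Every Schedule Is Correct

**Theorem 4.2.** *Every schedule is correct for $G$ if and only if $G$ is bipartite and has at most one cycle.*

*Proof.* Necessity follows from Theorem 2.1. For sufficiency, let the MWIS be unique, so that $w$ is tight. Fix a symmetric $f\in P$, and define $\varepsilon$ as in Section 3.4.

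Let the *error* of $\gamma_{uv}(t)$ be zero if the message is $f$-safe, and $|\gamma_{uv}(t)-f_{uv}|$ otherwise. High messages come from $V_0$ and low messages come from $V_1$. So by (1), if a message sent at a time $t\ge1$ is unsafe, then the errors of its inputs sum to at least its own error plus $\varepsilon$.

Let $\xi_{uv}<\infty$ be the upper limit of the errors on $(u,v)$. Every arc that carries infinitely many unsafe messages satisfies

$$\xi_{uv}+\varepsilon\le\sum_{z\in N(u)\setminus\{v\}}\xi_{zu}.\tag{4}$$

Such an arc is therefore preceded by another such arc. Repeating this gives a non-backtracking walk of such arcs that is infinite in the backward direction.

In a tree there is no such walk. If $G$ has one cycle, then the walk eventually runs around the cycle. An arc outside the cycle that points towards it is not the end of any such walk, so it has $\xi=0$. Hence, on each arc of the cycle in the direction of the walk, (4) says that $\xi$ is at least $\varepsilon$ smaller than on the preceding arc. Summing around the cycle gives a contradiction.

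Thus all messages are eventually safe, and Lemma 2.3(b) applies. □

### 4.3 Schedules Without Delays

A schedule is *delay-free* if $\sigma_{uv}(1)=0$ and $\sigma_{uv}(t)\in\{t-1,\sigma_{uv}(t-1)\}$ for $t\ge2$. In the first case we say that the arc is *updated*. Each arc then stores one message, and an update recomputes it from the stored messages. This is the asynchronous model of Bayati et al. [2].

A bipartite graph is *chordal bipartite* if it has no induced cycle of length at least six. Complete bipartite graphs are examples. By Hoffman et al. [7], the rows and columns of the biadjacency matrix $(a_{ij})$ of such a graph can be ordered so that $a_{ij}=a_{ij'}=a_{i'j}=1$ with $i<i'$ and $j<j'$ implies $a_{i'j'}=1$. We order the edges row by row, and from left to right within a row.

A *round* consists of a *sweep* followed by a *flood*. The sweep goes through the edges in this order and updates both arcs of each edge. The flood updates all arcs at once. The first sweep mirrors the greedy algorithm for transportation problems on these graphs [1].

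**Theorem 4.3.** *Let $G$ be chordal bipartite, and let the MWIS be unique. Under the delay-free schedule that repeats this round, the estimates equal the MWIS from the end of round $n$ on, that is, after at most $4nm$ arc updates.*

*Proof.* The weights are tight. Regard the symmetric elements of $P$ as vectors on the ordered edges, and let $f$ be the lexicographically largest one. We write *safe* for $f$-safe, and call an edge $e$ *positive* if $f_e>0$. Positive edges join $V_1$ to $V_0$. A message into $V_0$ can be unsafe only on a positive edge. We use the following property.

$(*)$ *No edge has a later positive edge at both of its endpoints.*

Indeed, by the choice of the order, such an edge $e$ and its two later edges lie on a 4-cycle whose fourth edge is also later than $e$. Shifting $f$ around this cycle would increase $f_e$ and change no earlier edge.

Below, $i$ denotes a node of $V_1$ and $j$ a node of $V_0$. By Lemma 2.3(a), an update with safe inputs gives a safe message.

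*Claim 1. At the start of each round, the nodes of $V_1$ hold only safe messages. During each sweep, every update of an arc $(i,j)$ gives a safe message.*

The first statement holds initially, since all messages are zero. Assume it for some round. We prove the second statement for this round by induction along the sweep.

It suffices to consider a positive edge $e=\{i,j\}$. The inputs of $(i,j)$ on later edges date from the start of the round, so they are safe. Let $\{i,j'\}$ be an earlier edge. By $(*)$, the node $j'$ has no positive edge after $\{i,j'\}$. So when $(j',i)$ was updated, its inputs on positive edges had already been updated in this sweep, and they were safe by induction. Hence the message on $(j',i)$ is safe. Thus all inputs of $(i,j)$ are safe, as required.

After the sweep, the nodes of $V_0$ hold only safe messages. So the flood sends only safe messages into $V_1$. This gives the first statement for the next round and proves Claim 1.

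Number the nodes of $V_1$ as $i_1,i_2,\dots$ by their last positive edge, latest first. Nodes without a positive edge come at the end.

*Claim 2. From the start of round $k$ on, $i_k$ holds only safe messages. From the end of round $k$ on, all messages stored on its outgoing arcs are safe.*

The second statement follows from the first. We prove the first by induction on $k$. By Claim 1, we only need to check the update of an arc $(j,i_k)$ during the sweep of round $k$ or of a later round. Let $e=\{i_k,j\}$.

The inputs on positive edges before $e$ are safe by Claim 1. Let $\{i',j\}$ be a positive edge after $e$. By $(*)$, the node $i_k$ has no positive edge after $e$. So $i'$ is one of $i_1,\dots,i_{k-1}$, and the input from $i'$ is safe by induction. This proves Claim 2.

From the end of round $|V_1|\le n$ on, all stored messages are therefore safe. Lemma 2.3(b) completes the proof. □

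## 5 Concluding Remarks

The two obstructions found by Cornelissen and Manthey have different causes. An odd cycle defeats BP-MWIS for some weights under every schedule. A second even cycle defeats it only because of the timing of the messages, and with suitable timing the unmodified updates solve the LP relaxation on every graph. Our general time bounds are far from those of maximum-flow algorithms, and we have not tried to optimize them.

We leave three questions open. Can the latency $L$ in Theorem 3.5 be chosen independently of the weights? Does every bipartite graph have one schedule that converges in polynomially many steps for all weights with a unique optimum? Does every bipartite graph have a correct delay-free schedule?
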